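\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Price of Forced Exploration in\\ Non-Stationary Matching Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When preferences in a matching market drift, an agent that must keep exploring keeps displacing its competitors. Ghosh et al.\ (2022) call this \emph{forced exploration}, and it makes their regret bounds linear in the horizon $T$ on hard instances. We study how much of this cost is unavoidable. Let $V_i\ge1$ bound the total variation of agent $i$'s mean rewards, so that its minimax regret when alone has order $V_i^{1/3}T^{2/3}$.

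If the agents share a black board, forced exploration can be \emph{repaid}. In a two-agent serial dictatorship with $V_1$ known, each agent attains its own single-agent rate in stable regret, up to logarithms and with no gap assumption. For $N$ agents with arbitrary priorities and known drift limits, the same holds in the long run, except for a term that counts near-ties.

Without a black board, stable regret admits no gap-free bound, so we measure regret against the best arm that would accept the agent. For arbitrary priorities and unknown variations, we give a fully decentralized algorithm with regret $\Ot(V_i^{1/3}T^{2/3}+\max_jV_j^{2/3}T^{1/3})$ in a market of fixed size, and we prove that both terms are necessary. For serial dictatorships with a spare arm, we determine all achievable vectors of sublinear regrets, up to logarithms.
\end{abstract}

\section{Introduction}

Participants in online labor and service markets learn their preferences by being matched, and one participant's experiments take opportunities away from the others. The competing bandits model of \citet{liu20} captures this for fixed preferences. \citet{ghosh22} let the preferences drift, and observed that the interference then never stops. An agent in a volatile environment explores forever, and so it repeatedly displaces a lower ranked agent whose own environment may not change at all. They named this effect \emph{forced exploration}.

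For drift $\delta$ and $k$ arms, their analysis cuts time into blocks of length about $\delta^{-2/3}(k\log T)^{1/3}$. In each block it charges the lower ranked agent $k\log T/\lambda^2$, where $\lambda$ is a reward gap of the higher ranked agent. At $\lambda\approx(k\delta\log T)^{1/3}$ the charge equals the block length, and the bound is linear in $T$. They also ask for extensions to unknown drift, to general priorities, and to variation budgets. Underlying all of this is one question: \emph{how much must the non-stationarity of one agent cost the others?}

\textbf{Model Overview:} There are $N$ agents and $k\ge N$ arms. In each round every agent pulls an arm, and each arm accepts the applicant it ranks highest. The mean rewards of agent $i$ move by a total of at most $V_i$, and these budgets may be very different. Alone, agent $i$ would have minimax regret of order $(kV_i)^{1/3}T^{2/3}$ \citep{besbes14}. We call this its \emph{solo rate}.

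\textbf{Why is the question challenging?} Forced exploration cannot be scheduled away. We show that if the top agent is to attain its solo rate, it must take the second agent's stable arm in $T/\mathrm{polylog}(T)$ rounds of some instance. Any analysis that adds up per-round losses therefore fails. Without a black board there is a second obstacle: an agent notices when its arm is taken, but not when a better arm is vacated. It must find this out without knowing how fast anyone's preferences move.

\subsection{Our Contributions}

\subsubsection{Algorithms}
The table shows what agent $i$ pays beyond its solo rate, ignoring logarithms and factors that depend on market size. Both notions of regret are defined in Section~\ref{sec:setup}.

\begin{center}\small
\begin{tabular}{llllll}
\toprule
Market & Board & Known & Regret & Extra cost & \\
\midrule
2 agents, serial dictatorship & yes & $V_1$ & stable & none & Thm.~\ref{thm:two}\\
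$N$ agents, any priorities & yes & drift limits & stable & near-ties, as $T\to\infty$ & Thm.~\ref{thm:gen}\\
$N$ agents, any priorities & no & no $V_j$ & best-response & $\max_j V_j^{2/3}T^{1/3}$ & Thm.~\ref{thm:dec}\\
\bottomrule
\end{tabular}
\end{center}

The first two rows use the benchmark of \citet{ghosh22}. The third achieves their three proposed extensions simultaneously, for best-response regret.

\subsubsection{Lower bounds}
The first row is minimax optimal. It becomes false if we remove the board, add a third agent, or hide $V_1$ (Proposition~\ref{prop:limits}). For the third row we prove a trade-off. Without a board, if $j$ outranks $i$ at some arm, their worst-case regrets satisfy $\beta_i\beta_j=\Omega(V_jT)$ (Theorem~\ref{thm:lower}). In a serial dictatorship, these inequalities and the solo rates are the only constraints (Corollary~\ref{cor:region}).

\subsubsection{Technical novelty}
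With a board, we treat forced exploration as a debt. The second agent's regret cannot be estimated, because it depends on arbitrarily small gaps of the first agent. However, a weighted sum of the two regrets can be controlled, and the first agent's regret can be estimated. Letting the first agent lose a verified amount then certifies that the second has been repaid.

Without a board, we let each agent announce through collisions that its ranking is about to change. A recursion over dyadic time intervals summons only the agents that the change could reach. We combine this with a learner that attains its solo rate, without knowing $V_i$, while changing its ranking only $\Ot(V_i^{2/3}T^{1/3})$ times.

\section{Related work}

\paragraph{Bandits and Matching Markets}
For fixed preferences, decentralized algorithms with gap-dependent regret were given by \citet{sank21}, \citet{liu21}, \citet{zhang22} and \citet{kong23}, among others. \citet{xu26} study regret frontiers and externalities in centralized stationary serial dictatorships. \citet{liu20} showed that one agent's small gap can give another linear regret. This led to work on approximate benchmarks \citep{lin24}, monetary transfers \citep{cen22} and measures of instability \citep{jag21}. Our best-response regret is a per-agent measure of the last kind. We take deferred acceptance on optimistic rankings from \citet{liu20}, and signalling by collisions from \citet{bp19} and \citet{zhang22}.

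For changing preferences, the closest work after \citet{ghosh22} is \citet{muth23}. With a central platform, a minimum gap $\Delta$ and a known market-wide number $n$ of changes, they obtain pessimal regret $\Ot(\sqrt{nT}/\Delta^2)$. \citet{lin26} let preferences vary through observed contexts. For adversarial contexts they relax the benchmark in rounds with small gaps, which is similar in spirit to our near-tie term. \citet{chen26} handle arrivals and departures by alternating deferred acceptance with replay of its outcome, at a cost linear in the time of the last change. We know of no earlier result that separates the price of an agent's own variation from the price of its competitors' variation.

\paragraph{Non-Stationary Bandits}
\citet{besbes14} proved that for $V\in[1/k,T/k]$, every $k$-armed policy has regret $\Omega((kV)^{1/3}T^{2/3})$ on some instance of variation at most $V$. \citet{kg21} showed that the same rate in $V$ and $T$ persists under a per-round drift limit. It is attainable without knowing $V$ \citep{chen19,wei21}. Our surveys adapt the random multi-scale exploration of those papers and of \citet{auer19}. Our debt rule is the approachability strategy of \citet{blackwell56} in the max-weight form of \citet{te92}.

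\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$ and $L=\ln T$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\Ot$ hides powers of $L$ and, where market size is not displayed, polynomial factors in $N$ and $k$.

\section{Problem Setup}\label{sec:setup}

Let $k\ge N\ge2$ and $T\ge100$. Each arm $a$ has a fixed strict priority order $\succ_a$ on the agents. In a \emph{serial dictatorship}, every order is $1\succ2\succ\dots\succ N$. In each round every agent pulls one arm. Arm $a$ is \emph{available} to $i$ if no agent $j\succ_a i$ pulls it.

If $i$ pulls an available arm $a$ in round $t$, it is matched and receives $\mu_{i,a,t}\in[0,1]$ plus independent, centered, $1$-sub-Gaussian noise. Otherwise it is told that it is \emph{blocked} and receives $0$. Let $\bar\mu_{i,t}$ be $\mu_{i,a,t}$ in the first case and $0$ in the second. The matrices $\mu_t=(\mu_{i,a,t})_{i,a}$ are fixed in advance.

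The agents know $N$, $k$, $T$ and the round number. With a \emph{black board}, the priorities and all observations are public. Without one, an agent sees only its own feedback.

A \emph{variation budget} of agent $i$ is any $V_i\in[1,T]$ such that
\[
\sum_{t<T}\max_a|\mu_{i,a,t+1}-\mu_{i,a,t}|\le V_i .
\]
This allows abrupt changes. Agent $i$ has \emph{drift limit} $\delta_i$ if every summand is at most $\delta_i$; we then take $V_i=\max\{1,\delta_iT\}$. Put
\[
S_0=(kL)^{1/3}T^{2/3},\qquad S_i=V_i^{1/3}S_0 .
\]
Thus $S_i$ is the solo rate up to a logarithm. Our upper bounds are trivial if $S_0>T$, so in proving them we assume $S_0\le T$.

For a real matrix $x$, let $m^*(x)$ be the agent-optimal stable matching \citep{gs62} when each agent ranks the arms by its row of $x$. Ties are broken by arm index. Write $m^*_t=m^*(\mu_t)$. The \emph{stable regret} and the \emph{best-response regret} of agent $i$ are
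\[
R_i=\E\sum_{t=1}^T\big(\mu_{i,m^*_t(i),t}-\bar\mu_{i,t}\big),\qquad
B_i=\E\sum_{t=1}^T\Big(\max_{a\text{ available to }i\text{ at }t}\mu_{i,a,t}-\bar\mu_{i,t}\Big).
\]
In a serial dictatorship, $R_i$ is the regret of \citet{ghosh22}. Its summands can be negative. The summands of $B_i$ are nonnegative, and they control instability. Indeed, suppose that in some round each agent's means are at least $\Delta$ and pairwise at least $\Delta$ apart. If the outcome is not a stable matching, some agent's summand is at least $\Delta$. So the expected number of such unstable rounds is at most $\sum_iB_i/\Delta$.

\section{Warm-up: \texttt{REPAY} with $2$ agents}\label{sec:two}

We begin with three components that are used throughout the paper.

\paragraph{Surveys:}
A \emph{survey of scale} $\eps\le2$ lasts $D_\eps=k\lceil640L/\eps^2\rceil\le 644kL/\eps^2$ rounds. The agents cycle through all arms with distinct offsets, so nobody is blocked. Agent $i$ obtains the vector $\nu_i\in\mathbb R^k$ of its average rewards.

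Time is organized in \emph{steps}. At each step a fresh public coin is tossed. For each $\eps\in\{1,\frac12,\frac14,\dots\}$ with $\eps\ge S_0/T$, the step is a survey of scale $\eps$ with probability $\eps/S_0$. Otherwise it is a single \emph{play round}.

\paragraph{Tests:}
A \emph{test} of agent $i$ specifies, before the coin of each step $s$, a function $F_s:\mathbb R^k\to[0,1]$ that is $1$-Lipschitz in $\|\cdot\|_\infty$. The test raises an \emph{alarm} if step $s$ is a survey of some scale $\eps$ and $F_s(\nu_i)\ge\eps/2$. Lemma~\ref{lem:test} shows that $S_0$ times the number of alarms estimates the cumulative value of $F_s$ at the true means.

\paragraph{The learner:}
Play rounds are grouped into \emph{slots} of at most $2M$ rounds. In each slot an agent records $M$ rewards from one arm, called the \emph{arm of the slot}. Until Section~\ref{sec:board}, a slot is one round and $M=1$. Each agent groups slots into \emph{windows} and keeps an interval $\mathcal I_a$ for every arm $a$, as follows.
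\begin{itemize}
\item It runs the test $F_s(x)=\min\{1,\max_a\mathrm{dist}(x_a,\mathcal I_a)\}$.
\item At the start of a window it resets every $\mathcal I_a$ to $[0,1]$. The window will last $\lceil W/M\rceil$ slots, where $W=S_0/(1+\alpha)^2$ and $\alpha$ is the total number of alarms this test has raised so far.
\item Whenever the number $n$ of slots of arm $a$ in the window reaches a power of two, $\mathcal I_a$ is recomputed. Its endpoints are the average of those $nM$ rewards $\pm\sqrt{12L/(nM)}$, clipped to $[0,1]$.
\end{itemize}
The \emph{index} $u_{i,a}$ is the upper endpoint of agent $i$'s interval $\mathcal I_a$. An \emph{update} is the end of a slot at which a window ends or an interval is recomputed. Indices change only at updates.

\begin{algorithm}[ht]
\caption{\texttt{REPAY} with $N=2$ (the constants $C_0,C_1$ come from Lemmas~\ref{lem:test} and~\ref{lem:learn})}\label{alg:two}
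\begin{algorithmic}
\STATE \textbf{Input:} $T$ and $V_1$. Both agents run the learner. Set $\ell\gets0$.
\FOR{each step $s$}
\STATE Let $\lambda_\ell=2^{-\ell}T$. Choose distinct arms $a_1,a_2$ maximizing $u_{1,a_1}+\lambda_\ell u_{2,a_2}$.
\STATE Agent 1 also runs the \emph{loss test} $F_s(x)=\min\{1,(\max_ax_a-x_{a_1})/2\}$.
\STATE Toss the coin. Run the survey it selects, or else play $(a_1,a_2)$.
\IF{$\ell<\lceil2\log_2T\rceil$ and the loss test has raised at least $C_0(2C_1+1)LS_1/S_0$ alarms in phase $\ell$}
\STATE Start the next phase: $\ell\gets\ell+1$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:two}, Agent 1 initially gives way to Agent 2. It halves the weight of Agent 2 only after verifying that giving way has cost it a fixed multiple of $LS_1$.

\subsection{Regret Guarantee}

\begin{theorem}[2 agents]\label{thm:two}
In a two-agent serial dictatorship with a black board, Algorithm~\ref{alg:two} satisfies
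\[
R_1\le CL^2S_1\qquad\text{and}\qquad R_2\le CLS_2
\]
on every instance with budgets $V_1,V_2$. The algorithm does not use $V_2$.
\end{theorem}

\paragraph{Discussion:}
\textbf{\textit{Both bounds are optimal.}} Agent 1 faces an ordinary bandit. So does Agent 2, on $k-1$ arms, if Agent 1's favorite arm is fixed and is worthless to Agent 2. The lower bound of \citet{besbes14} therefore matches both bounds up to logarithms (for Agent 2, when $k\ge3$). The bound for Agent 2 involves neither the gaps nor the variation of Agent 1.

\textbf{\textit{Repayment is necessary, and so are the hypotheses.}} The next result makes this precise.

\begin{proposition}\label{prop:limits}
Consider a serial dictatorship with Bernoulli rewards. Unless stated otherwise, $N=k=2$ and there is a black board.
\begin{enumerate}
\item[(a)] Let $\delta\ge1/T$ and $\delta^{1/3}\le\rho\le1/128$. Suppose an algorithm has $R_1\le\rho T$ whenever $\delta_1=\delta$ and $\delta_2=0$. Then on one such instance, the expected number of rounds in which the summand of $R_2$ equals $1$ is at least $c\delta T/\rho^3$.
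\item[(b)] Without a black board, every algorithm has $R_2\ge T/3$ on some stationary instance.
\item[(c)] If $N=k=3$, every algorithm has $\max_iR_i\ge T/5$ on some stationary instance.
\item[(d)] Let $0<\rho\le1/18$. An algorithm with $R_1\le\rho T$ on all stationary instances has $R_2\ge T/4$ on some instance with $\delta_1=10\rho$ and $\delta_2=0$.
\end{enumerate}
\end{proposition}

By (a), a stationary Agent 2 can lose a full unit in $T/\mathrm{polylog}(T)$ rounds of Algorithm~\ref{alg:two}. Its total regret is nevertheless $\Ot(T^{2/3})$. By (d), gap-free stable regret cannot adapt to an unknown drift, although single-agent regret can. Part (c) is essentially the example of \citet{liu20}.

\section{\texttt{REPAY} with $N$ competing agents}\label{sec:gen}

We keep the black board, allow arbitrary priorities, and assume known drift limits $\delta_i$, as \citet{ghosh22} do. By Proposition~\ref{prop:limits}(c), ties must now enter the bound.

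\begin{definition}[Near-tie term]
For $\eta>0$, let
\[
b_{i,t}=\min_{\|x-\mu_t\|_\infty\le\eta}\mu_{i,m^*(x)(i),t},\qquad
\Phi_i(\eta)=\sum_{t=1}^T\big(\mu_{i,m^*_t(i),t}-b_{i,t}\big).
\]
\end{definition}

Each round contributes between $0$ and $1$ to $\Phi_i(\eta)$. It contributes $0$ unless a perturbation of size $\eta$ changes the stable arm of agent $i$. In particular, it contributes $0$ if all gaps exceed $2\eta$.

In this section the learner is simpler and has no test. Agent $i$ resets its intervals every $W_i=\lceil S_i/V_i\rceil$ rounds, counting survey rounds, and adds $\delta_iW_i$ to their radius. Algorithm~\ref{alg:gen} uses surveys of a single scale to estimate the debt $q_i$ owed to each agent.

\begin{algorithm}[ht]
\caption{\texttt{REPAY} with $N$ agents}\label{alg:gen}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $\eta$, $\delta_1,\dots,\delta_N$. Set $D=D_{2\eta}$, $p=(N/(TD^2))^{1/3}$ and $q\gets0\in\mathbb R^N$.
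\FOR{each step}
\STATE Let $u$ be the current indices. Choose a matching $m$ of all agents maximizing $\sum_iq_iu_{i,m(i)}$.
\STATE With probability $1-p$, play $m$ for one round.
\STATE Otherwise run a survey of scale $2\eta$, obtain the matrix $\nu$, and for every $i$ set
\[
z_i=\min_{\|x-\nu\|_\infty\le\eta/2}u_{i,m^*(x)(i)}-u_{i,m(i)},\qquad q_i\gets\max\{0,q_i+z_i\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Guarantee}

\begin{theorem}[$N$ agents]\label{thm:gen}
Let $\delta=\max_i\delta_i$, and let $\eta\in(0,1]$ satisfy $\eta\ge9(kL\delta)^{1/3}$. For arbitrary priorities, Algorithm~\ref{alg:gen} satisfies, for every agent $i$,
\[
R_i\le CS_i+\Phi_i(\eta)+C\,(NkL/\eta^2)^{1/3}\,T^{2/3}.
\]
\end{theorem}

\paragraph{Discussion:}
For fixed $\delta>0$ the last term is $\mathcal O(T^{2/3})$. In the long run, then, each agent pays its solo rate, and its competitors' drift enters only through near-ties. A gap $\lambda$ of a higher ranked agent costs about $(\delta^{1/3}/\lambda)^2$ per round in the bound of \citet{ghosh22}. Here it costs nothing once $\lambda>2\eta$. Up to logarithms, this improves their bound for $\delta^{1/3}\ll\lambda\ll\delta^{1/6}$; for larger gaps their bound is the smaller one.

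Theorem~\ref{thm:gen} guarantees stable \emph{utilities}. The matchings played need not be stable, and we make no claim about the cost of computing $z_i$.

\section{Learning without Black Board}\label{sec:board}

We now remove the board, together with all knowledge of the priorities and the budgets. Proposition~\ref{prop:limits} rules out gap-free bounds on $R_i$ here, so we work with $B_i$.

Write $j\to i$ if $j$ outranks $i$ at some arm. Let $U(i)$ consist of $i$ and all agents from which $i$ can be reached along $\to$. In a serial dictatorship, $U(i)=[i]$.

\paragraph{Start-up:}
In round $n=1,\dots,N$, agents without an identifier pull arm 1 and the others pull arm 2. The agent accepted by arm 1 takes identifier $n$. The agent with identifier 1 can block everyone at arm 1. It tosses all survey coins in advance and uses this power to broadcast them. The agents use a coin only when its step arrives.

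\paragraph{Meetings:}
Every agent runs the learner of Section~\ref{sec:two} and ranks the arms by index, with ties broken by arm number. Let $H=\lceil\log_2T\rceil$ and $M=3N^2k(H+1)$. A slot has $2M$ play rounds. Its first half consists of segments $0,\dots,H$, each of $3N^2k$ rounds. The rewards of its second half are recorded. A survey simply pauses the protocol for everybody.

Consider the binary tree of dyadic intervals of the slots $[2^H]$. The agents call $\texttt{MEET}([2^H],[N],[k])$ and stop at the horizon. An interval of depth $d$ holds its meeting in segment $d$ of its first slot. Appendix~\ref{app:dec} implements the meeting by collisions.

\begin{algorithm}[ht]
\caption{$\texttt{MEET}(I,P,A)$, for an interval $I$ of slots, a set $P$ of agents and a set $A$ of arms}\label{alg:meet}
\begin{algorithmic}
\STATE \textbf{Match:} The members of $P$ run deferred acceptance on $A$ with their current rankings, obtaining $m_I$.
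\STATE \textbf{Flag:} Member $i$ raises a flag if playing $m_I(i)$ in every slot of $I$ would give it an update at the end of a slot of $I$ other than the last.
\STATE \textbf{Spread:} A member becomes flagged if a flagged member outranks it at some arm of $A$. Repeat until nothing changes. Let $P'$ be the flagged set and $A'=A\setminus m_I(P\setminus P')$.
\STATE \textbf{Sit:} Each $i\in P\setminus P'$ is \emph{seated}: it plays $m_I(i)$ from the end of the meeting to the end of $I$.
\STATE \textbf{Split:} If $P'\ne\emptyset$, call \texttt{MEET} on the left half of $I$ and later on the right half, both with $(P',A')$.
\end{algorithmic}
\end{algorithm}

An agent can evaluate the flag rule, because it knows its slot counts and the end of its current window.

\subsection{Regret Guarantee}

\begin{theorem}[No board, unknown variation]\label{thm:dec}
For arbitrary priorities and every instance with budgets $V_1,\dots,V_N$, the protocol above satisfies, for every agent $i$,
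\[
B_i\le CL\,(kLV_i)^{1/3}T^{2/3}+CN^2kL^4\sum_{j\in U(i)}(kLV_j)^{2/3}T^{1/3}.
\]
It uses only $N$, $k$, $T$ and each agent's own feedback.
\end{theorem}

\subsection{Lower Bound and the Achievable Region}

\begin{theorem}\label{thm:lower}
Fix $k>N$, any priorities, and budgets $V_1,\dots,V_N$. An algorithm may know all of these and may use shared randomness. Suppose it guarantees $B_l\le\beta_l$ for all $l$ on all Bernoulli instances with drift limits $V_l/T$, where $\sum_l\beta_l\le T/256$. Then
\[
\beta_j\ge cV_j^{1/3}T^{2/3}\quad\text{for every }j .
\]
If the algorithm uses no black board, then also
\[
\beta_i\beta_j\ge cV_jT\quad\text{whenever }j\to i .
\]
\end{theorem}

\begin{corollary}[Achievable region]\label{cor:region}
Fix $k>N$. Suppose that $j\to i$ for all $i$ and all $j\in U(i)\setminus\{i\}$, as in a serial dictatorship. Let the budgets be known, and let $\sum_l\beta_l\le T/256$. Consider the conditions
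\[
\beta_i\ge V_i^{1/3}T^{2/3}\ \text{ for all }i,\qquad \beta_i\beta_j\ge V_jT\ \text{ for all }j\to i .
\]
Without a board, they are necessary, up to constants, for guaranteeing $B_i\le\beta_i$ for all $i$. They are sufficient for guaranteeing $B_i=\Ot(\beta_i)$ for all $i$. With a board, the same holds with the second family of conditions deleted.
\end{corollary}

\paragraph{Discussion:}
\textbf{\textit{A square law.}} For drift limits of at least $1/T$, Theorem~\ref{thm:dec} reads
\[
B_i/T=\Ot\Big(\delta_i^{1/3}+\max_{j\in U(i)}\delta_j^{2/3}\Big).
\]
Per round, the cost that a volatile agent imposes on others is the square of the cost it bears itself. By Theorem~\ref{thm:lower}, the imposed cost cannot be lowered while that agent keeps its solo rate. It can be divided by a factor only if the agent's own regret is multiplied by the same factor.

\textbf{\textit{The value of the board.}} Agent $i$ attains its solo rate without a board as long as $\delta_j^2\le\delta_i$ for all $j\in U(i)$. If $j\to i$ and $\delta_j^2\gg\delta_i$, the two agents can both attain their solo rates only with a board.

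\section{Conclusion and open problems}

With a board, forced exploration can be repaid. Without one, its price in best-response regret is $V_j^{2/3}T^{1/3}$, and this price is attained without knowledge of the variation. We leave open (a) the optimal dependence of this term on $N$ and $k$; (b) the achievable region when $\to$ is not transitive; (c) adaptation to unknown variation below $1$, where our surveys cost $T^{2/3}$ rather than $\sqrt T$; and (d) whether Theorem~\ref{thm:gen} can be combined with small best-response regret.

\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:two}}

\subsection{Technical Preliminaries}

Let $t_s$ be the first round of step $s$. If the horizon cuts a survey, we complete it fictitiously with the means frozen. There are at most $T$ steps, so the expected number of survey rounds is at most
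\begin{equation}\label{eq:survey}
T\sum_\eps\frac{\eps}{S_0}D_\eps\le\frac{CkLT^2}{S_0^2}=CS_0 .
\end{equation}

\begin{definition}[Good event]
The event $\mathcal G$ is the intersection of the following events.
\begin{enumerate}
\item[(G1)] For every agent, every arm and every $n$, any $n$ consecutive recorded rewards of that arm have average noise at most $\sqrt{12L/n}$ in absolute value.
\item[(G2)] In every survey of scale $\eps$, the average noise of each agent on each arm is at most $\eps/8$ in absolute value.
\item[(G3)] Let $(Z_s)$ be any of the adapted $\{0,1\}$-valued sequences in the proof of Lemma~\ref{lem:test}, and let $\bar Z_s$ be its conditional mean before the coin of step $s$. For every interval $J$ of steps,
\[
\textstyle\sum_JZ_s\le2\sum_J\bar Z_s+5L,\qquad\sum_J\bar Z_s\le2\sum_JZ_s+10L .
\]
\end{enumerate}
\end{definition}

The decision to use a reward is made before its noise is seen. So the sub-Gaussian tail bound shows that each instance of (G1) fails with probability at most $2T^{-6}$, and each instance of (G2) with probability at most $2T^{-5}$. For (G3), both $\exp\sum(Z_s-2\bar Z_s)$ and $\exp\sum(\bar Z_s/2-Z_s)$ are supermartingales. Each inequality therefore fails with probability at most $T^{-5}$, and at most $2N+3$ sequences are involved. Since $N\le k\le T$, a union bound gives $\mathbb P(\mathcal G^c)\le C/T^2$. Hence $\mathcal G^c$ contributes at most a constant to any regret.

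\begin{lemma}[Alarms estimate cumulative values]\label{lem:test}
There is an absolute constant $C_0$ such that the following holds on $\mathcal G$, for every test run by an agent $i$ and every interval $J$ of steps. Let $f_s=F_s(\mu_{i,\cdot,t_s})$, let $f(J)$ be the sum of $f_s$ over the play steps of $J$, and let $\alpha_J$ be the number of alarms in $J$. Then
\[
f(J)\le C_0(S_0\alpha_J+LS_i),\qquad S_0\alpha_J\le C_0(f(J)+LS_i).
\]
\end{lemma}

\begin{proof}
Call round $t$ \emph{$\eps$-rough} if the variation of agent $i$ over rounds $t,\dots,t+D_\eps-1$ exceeds $\eps/8$. At most $8V_iD_\eps/\eps$ rounds are $\eps$-rough. Let $\gamma_s$ be the sum of the scales $\eps$ for which $t_s$ is $\eps$-rough. Splitting the sum below at $\eps=S_i/T$ gives
\begin{equation}\label{eq:rough}
\sum_s\gamma_s\le\sum_\eps\min\{\eps T,\ CkLV_i/\eps^2\}\le CS_i .
\end{equation}

Suppose a survey of scale $\eps$ starts at a round $t_s$ that is not $\eps$-rough. By (G2), $\|\nu_i-\mu_{i,\cdot,t_s}\|_\infty\le\eps/4$. So it raises an alarm if $f_s\ge\eps$, and only if $f_s\ge\eps/4$. Define
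\begin{align*}
X_s&=\mathbf 1\{s\text{ is a survey of a scale }\eps\text{ with }\eps\le f_s\text{ and }t_s\text{ not $\eps$-rough}\},\\
Y_s&=\mathbf 1\{s\text{ is a survey of a scale }\eps\text{ with }\eps\le 4f_s\text{ or }t_s\text{ $\eps$-rough}\}.
\end{align*}
Then $\sum_JX_s\le\alpha_J\le\sum_JY_s$. Summing a geometric series gives $S_0\bar Y_s\le8f_s+\gamma_s$.

We also have $S_0\bar X_s\ge f_s/2-S_0/T-\gamma_s$. To see this when $f_s>0$, let $\eps$ be the power of two in $(f_s/2,f_s]$. Either $\eps<S_0/T$, or $\eps$ is counted in $\gamma_s$, or $\eps$ is counted in $S_0\bar X_s$.

Now (G3) and \eqref{eq:rough} give both claims with $\sum_Jf_s$ in place of $f(J)$. These two quantities differ by at most the number of surveys. By (G3) for the indicator of a survey, this number is at most $4T/S_0+5L\le CLS_0$.
\end{proof}

For a play round $t$, let $g_{i,t}=\max_b\mathrm{dist}(\mu_{i,b,t},\mathcal I_b)$. Let $a$ be the arm of agent $i$'s current slot, let $w_{i,t}$ be the length of $\mathcal I_a$, and put $e_{i,t}=2g_{i,t}+w_{i,t}\in[0,3]$. For every arm $b$,
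\begin{equation}\label{eq:opt}
\mu_{i,b,t}-\mu_{i,a,t}\le u_{i,b}-u_{i,a}+e_{i,t}.
\end{equation}
Let $E_i$ be the sum of $e_{i,t}$ over play rounds, and let $Q_i$ be the number of updates of agent $i$.

\begin{lemma}[The learner]\label{lem:learn}
Let the arms of the slots be chosen by any non-anticipating rule. On $\mathcal G$,
\[
E_i\le CL\,(S_i+MS_i^2/T),\qquad Q_i\le CL^2S_i^2/T .
\]
When $M=1$, we have $E_i\le C_1LS_i$ for an absolute constant $C_1$. If instead $W\in[1,T]$ is held fixed and $M\le T$, then (G1) alone implies
\begin{equation}\label{eq:fixed}
E_i\le C\big((W+M)V_i+T\sqrt{kL/W}+MkT/W\big),\qquad Q_i\le CkLT/W .
\end{equation}
\end{lemma}

\begin{proof}
Suppose there are $\omega$ windows. Within a window, the first slot of an arm contributes at most $2M$ to $\sum_tw_{i,t}$. For $n\ge1$, its $(n+1)$-th slot uses an interval based on more than $n/2$ slots, and so contributes at most $20\sqrt{LM/n}$. Summing over $n$ and applying Cauchy--Schwarz to the $k\omega$ pairs of an arm and a window gives, for $M\le T$,
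\begin{equation}\label{eq:width}
\sum_tw_{i,t}\le2Mk\omega+C\sqrt{kL\omega T},\qquad Q_i\le CkL\omega .
\end{equation}

By (G1), a recomputed interval contains an average of that arm's means over rounds of the current window. So $g_{i,t}$ is at most the variation of agent $i$ during the window. Consequently:
\begin{equation}\label{eq:bias}
\text{windows of at most $n$ play rounds contribute in total at most $nV_i$ to }\textstyle\sum_tg_{i,t}.
\end{equation}
A window with parameter $W$ has at most $2(W+M)$ play rounds, and at least $W$ unless it is the last. This proves \eqref{eq:fixed}.

For the adaptive learner, put $\kappa=S_i/S_0$ and $W^*=S_0/\kappa^2$. Then $W^*V_i=S_i$ and $T/W^*=S_i^2/(kLT)\ge1$. If $M>W^*$, then $E_i\le3T\le3MS_i^2/T$ and $Q_i\le T/M\le S_i^2/T$, as required. So assume $M\le W^*$.

Call a window \emph{early} if $1+\alpha<\kappa$ at its start. The early windows form an initial segment, possibly empty. The value of the learner's test at the true means is $g_{i,t}$. We bound $\sum_tg_{i,t}$ in three parts.
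\begin{itemize}
\item Fewer than $\kappa$ alarms precede the last early window. By Lemma~\ref{lem:test}, the rounds before it contribute at most $CLS_i$.
\item The last early window has at most $4S_0$ play rounds, so it contributes at most $4S_0$.
\item Every later window has at most $4W^*$ play rounds. By \eqref{eq:bias}, these windows contribute at most $4S_i$.
\end{itemize}
Thus $\sum_tg_{i,t}\le CLS_i$. The second inequality of Lemma~\ref{lem:test} now shows that $1+\alpha\le CL\kappa$ throughout the run. So $W\ge W^*/(CL^2)$ in every window, and $\omega\le CLS_i^2/(kT)$. Substituting this into \eqref{eq:width} gives both bounds.

For $M=1$, use $S_i^2/T\le S_i$ if $S_i\le T$, and $E_i\le3T$ otherwise.
\end{proof}

\subsection{Regret in one phase}

Work on $\mathcal G$. Let $r_{i,t}$ be the summand of $R_i$ in play round $t$. Agent 1's stable arm is its best arm, so $r_{1,t}\ge0$, and the value of the loss test at the true means is $r_{1,t}/2$. The matching $m^*_t$ is a candidate in the maximization in Algorithm~\ref{alg:two}. Hence \eqref{eq:opt} gives, in phase $\ell$,
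\begin{equation}\label{eq:weighted}
r_{1,t}+\lambda_\ell r_{2,t}\le e_{1,t}+\lambda_\ell e_{2,t}.
\end{equation}
Let $\rho_\ell$ be the sum of $r_{1,t}$ over the play rounds of phase $\ell$, and let $\bar E=C_1LS_1\ge E_1$.

\subsection{Total Regret for Agent 1}

A phase $\ell<\lceil2\log_2T\rceil$ contains at most $CLS_1/S_0$ alarms of the loss test. By Lemma~\ref{lem:test}, $\rho_\ell\le CLS_1$. In phase $\ell=\lceil2\log_2T\rceil$ we have $\lambda_\ell\le1/T$, so \eqref{eq:weighted} gives $\rho_\ell\le\bar E+4$. Summing over phases and adding \eqref{eq:survey} yields $R_1\le CL^2S_1$.

\subsection{Total Regret for Agent 2}

Let $\ell^*$ be the last phase that is started. If $\ell^*=0$, then \eqref{eq:weighted} gives $\sum_tr_{2,t}\le E_2+E_1/T\le E_2+3$.

Otherwise, every phase $\ell<\ell^*$ reached the alarm threshold. By the second inequality of Lemma~\ref{lem:test},
\[
C_0(2C_1+1)LS_1\le C_0(\rho_\ell/2+LS_1),
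\]
so $\rho_\ell\ge4\bar E$. Divide \eqref{eq:weighted} by $\lambda_\ell$ and sum over the play rounds. Since $\lambda_{\ell^*}=\lambda_{\ell^*-1}/2$,
\[
\sum_tr_{2,t}\le E_2+\sum_{\ell\le\ell^*}\frac{\bar E-\rho_\ell}{\lambda_\ell}
\le E_2-\frac{3\bar E}{\lambda_{\ell^*-1}}+\frac{\bar E}{\lambda_{\ell^*}}\le E_2 .
\]
Lemma~\ref{lem:learn} and \eqref{eq:survey} now give $R_2\le CLS_2$. \qed

\section{Proof of Theorem~\ref{thm:gen}}

Fix an agent $i$. We may assume $S_i\le T$ and $D\le T$, since the bound is otherwise trivial. Here the good event consists of (G1) and (G2). On it, every widened interval of every agent contains the current mean.

Agent $i$ has at most $2S_i^2/(kLT)$ windows, and $\delta_iW_iT\le V_iW_i\le 2S_i$. So \eqref{eq:width}, plus the widening, gives
\begin{equation}\label{eq:genwidth}
\sum_{\text{play rounds }t}\big(u_{i,m(i)}-\mu_{i,m(i),t}\big)\le CS_i .
\end{equation}

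Let $y_s=b_{i,t_s}-u_{i,m(i)}\in[-1,1]$, where $u$ and $m$ are the indices and the matching of step $s$. This quantity is determined before the coin of that step.

Consider a survey at step $s$, on the good event. Its noise is at most $\eta/4$. The drift during it is at most $\delta D\le161kL\delta/\eta^2\le\eta/4$. Hence $\|\nu-\mu_{t_s}\|_\infty\le\eta/2$. This has two consequences.
\begin{itemize}
\item Every $x$ in the definition of $z_i$ is within $\eta$ of $\mu_{t_s}$, and the indices dominate the means. So $y_s\le z_i$.
\item The choice $x=\mu_{t_s}$ is allowed for every agent. So $\langle q,z\rangle\le\sum_jq_j\big(u_{j,m^*_{t_s}(j)}-u_{j,m(j)}\big)\le0$, by the choice of $m$.
\end{itemize}
By the second point, a survey increases $\|q\|_2^2$ by at most $\|z\|_2^2\le N$. If there are $n$ surveys in total, the first point then gives
\[
\sum_{\text{surveys}}y_s\le\sum_{\text{surveys}}z_i\le q_i^{\rm final}\le\sqrt{Nn}.
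\]

Each step is a survey with conditional probability $p$, and $\E n\le pT$. Also $1/p\le T$. Therefore
\[
\E\sum_{\text{play steps}}y_s=\frac{1-p}{p}\,\E\sum_{\text{surveys}}y_s
\le\frac{\sqrt{NpT}+C/T}{p}\le\sqrt{NT/p}+C .
\]

In a play step $s$ at round $t$, the summand of $R_i$ equals
\[
\big(\mu_{i,m^*_t(i),t}-b_{i,t}\big)+y_s+\big(u_{i,m(i)}-\mu_{i,m(i),t}\big).
\]
Surveys occupy at most $pTD$ rounds in expectation. Together with \eqref{eq:genwidth}, this gives
\[
R_i\le\Phi_i(\eta)+CS_i+\sqrt{NT/p}+pTD .
\]
The last two terms both equal $(ND)^{1/3}T^{2/3}$, and $D\le161kL/\eta^2$. \qed

\section{Proof of Theorem~\ref{thm:dec}}\label{app:dec}

\subsection{Implementation by collisions}

\paragraph{Broadcast.}
The agent with identifier 1 draws the coins of $T$ steps. It sends the step numbers and scales of the first $\lceil4T/S_0+5L\rceil$ surveys, in a message of fixed length. To transmit one bit to one receiver, the receiver pulls arm 1, the sender pulls arm 1 if the bit is $1$, and all other pulls go to arm 2. The receiver is blocked exactly when the bit is $1$.

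The start-up thus takes a deterministic number of rounds, at most $CNL(T/S_0+L)\le CNL^2S_0^2/T$. Except with probability $T^{-5}$, the message lists every survey. The run then coincides with a run that uses fresh public coins, and we analyze the latter.

\paragraph{A meeting.}
We maintain the following invariant at each call $\texttt{MEET}(I,P,A)$. The agents outside $P$ are seated for all of $I$ and occupy exactly the arms outside $A$. The members of $P$ know $A$, and pull only arms of $A$ for the rest of $I$. In particular $|A|\ge|P|$.

Below, to \emph{avoid} $a$ means to pull another arm of $A$. If $|A|=1$, the single member needs no communication. Rounds indexed by an arm outside $A$ are idle.
\begin{itemize}
\item \emph{Match.} For $N^2$ rounds, each member pulls its highest ranked arm of $A$ that has not blocked it in this meeting. This is deferred acceptance. An arm that has blocked an agent remains occupied by others, so each agent is blocked at most $N-1$ times. A round without blocks repeats itself. Hence the last round realizes $m_I$.
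\item \emph{Spread.} Perform $N$ sweeps over the pairs $(a,l)\in[k]\times[N]$. In round $(a,l)$, the flagged members and the member with identifier $l$ pull $a$, and the other members avoid $a$. Member $l$ becomes flagged if it is blocked. Each sweep enlarges the flagged set unless that set is already closed, so the result is $P'$.
\item \emph{Learning $A'$.} Perform one more sweep, in which unflagged members pull their arms under $m_I$. In round $(a,l)$, member $l$ pulls $a$ if it is flagged, and the other flagged members avoid $a$. Unflagged members outrank flagged ones throughout $A$. So a flagged member $l$ is blocked exactly when $a\notin A'$.
\end{itemize}
This takes at most $3N^2k$ rounds and establishes the invariant for both halves of $I$. Agents waiting for a meeting pull arbitrary arms of that meeting's arm set. No flag is raised when $I$ is a single slot. Hence every agent is seated throughout the second half of every slot, as the learner requires.

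\subsection{Seated agents and the number of meetings}

We use subscripts to indicate the interval to which $P$, $A$ and $P'$ belong.

\begin{lemma}\label{lem:seat}
A seated agent is never blocked, and its arm has the largest index among the arms available to it.
\end{lemma}

\begin{proof}
Let $i$ be seated at $I$. By the invariant, nobody else pulls its arm. Since it raised no flag, its indices are constant during $I$. Let $b$ be an arm that it ranks above $m_I(i)$.

If $b\in A_I$, stability of $m_I$ gives $b=m_I(l)$ for some $l\succ_bi$. Agent $l$ is unflagged, since otherwise $i$ would be flagged. So $l$ is seated at $b$ for as long as $i$ is seated.

If $b\notin A_I$, some agent $l$ was seated at $b$ at a proper ancestor $J$ of $I$. At $J$, agent $i$ was flagged, $l$ was not, and $b\in A_J$. So $l\succ_bi$. In both cases $b$ is unavailable to $i$.
\end{proof}

\begin{lemma}\label{lem:count}
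Agent $i$ attends at most $1+2H\big(1+\sum_{j\in U(i)}Q_j\big)$ meetings.
\end{lemma}

\begin{proof}
The outcome of deferred acceptance does not depend on the order of the proposals \citep{mw71}. Letting a set $X$ of agents propose first gives the following fact.
\begin{quote}
$(*)$ Suppose every agent of $X\subseteq P$ outranks every agent of $P\setminus X$ at every arm of $A$. Then $X$ is matched as in deferred acceptance on $(X,A)$, and $P\setminus X$ is matched as in deferred acceptance on the remaining arms.
\end{quote}
Write $U=U(i)$. By definition, the agents of $U$ outrank all other agents at every arm.

We claim that if $i\in P'_I$ and $I$ is completed within the horizon, then an agent of $U$ has an update at the end of a non-final slot of $I$. Suppose not. Then the rankings of the agents of $U$ are constant on $I$.

Let $J\subseteq I$ be an interval whose halves are called, and let $J'$ be either half. Apply $(*)$ with $X=P_J\setminus P'_J$. It shows that deferred acceptance on $(P_{J'},A_{J'})$, run with the rankings used at $J$, reproduces $m_J$ on $P_{J'}$. Next apply $(*)$ with $X=U\cap P_{J'}$. It shows that the arms of these agents do not depend on rankings outside $U$. Hence $m_{J'}=m_J$ on $U\cap P_{J'}$.

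By induction, every $j\in U\cap P_I$ plays $m_I(j)$ in every slot of $I$. But the flag of $i$ originates from a flag raised by some such $j$. By the flag rule, that agent has an update at the end of a non-final slot of $I$. This contradiction proves the claim.

Intervals of equal depth are disjoint, and at most one of them is cut by the horizon. So at each of the $H$ non-leaf depths, at most $1+\sum_{j\in U}Q_j$ intervals have $i\in P'_I$. Each of these causes two meetings of $i$, and the root causes one more.
\end{proof}

\subsection{Total Regret}

By Lemma~\ref{lem:seat} and \eqref{eq:opt}, a play round in which $i$ is seated contributes at most $e_{i,t}$ to $B_i$. Agent $i$ is unseated only in the first halves of slots in which it attends a meeting. So the play rounds contribute at most
\begin{equation}\label{eq:total}
E_i+M+2MH\Big(1+\sum_{j\in U(i)}Q_j\Big).
\end{equation}
Apply Lemma~\ref{lem:learn}, and use $M\le CN^2kL$ and $H\le CL$. Adding the start-up and \eqref{eq:survey} gives
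\[
B_i\le CLS_i+CN^2kL^4\sum_{j\in U(i)}S_j^2/T ,
\]
which is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The instances}

Let $\eps\le1/8$, and let $h$ be a positive integer with $4h\le T$. Form $n=\lfloor T/(4h)\rfloor\ge T/(8h)$ blocks of $4h$ rounds. At position $s\in[4h]$ of a block, set
\[
\phi=\eps\min\{1,\ s/h,\ (4h-s)/h\},
\]
and set $\phi=0$ after the last block. Then $\phi$ has drift at most $\eps/h$. Each block has at least $2h$ \emph{plateau} rounds, in which $\phi=\eps$. Let $\sigma\in\{\pm1\}^n$ be uniform, and let $\sigma^b$ be $\sigma$ with its $b$-th sign flipped.

Fix an agent $j$. For the first claim, let $a$ be any arm and ignore all references to $i$ below. For the second, choose $a$ with $j\succ_ai$. Take $N$ arms other than $a$ one at a time. Give each, as a \emph{home}, to its highest priority agent among those still without one. Every agent has mean $1/2$ at its home and $1/4$ elsewhere, with two exceptions:
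\[
\mu_{i,a,t}=3/4,\qquad\mu_{j,a,t}=1/2+\sigma_b\phi(t)\ \text{ in block }b,
\]
and $\mu_{j,a,t}=1/2$ after the last block.

Call a round \emph{orderly} if every agent's best-response regret in it is below $1/4$, and that of $j$ is below $\eps$. If $\eps/h\le V_j/T$, the instances are admissible. The expected number of rounds that are not orderly is then at most
\begin{equation}\label{eq:disorder}
4\sum_l\beta_l+\beta_j/\eps\le T/32+\beta_j/\eps .
\end{equation}

In an orderly round, every agent is matched to its home, except that $i$ or $j$ may be matched to $a$. This follows by induction in the order in which homes were given. Earlier agents do not pull the home of $l$, and $l$ outranks later agents there. So its home is available, and $l$ must be matched to an arm of mean above $1/4$.

In particular, $a$ is available to $j$. Therefore, in an orderly plateau round of block $b$,
\begin{equation}\label{eq:reveal}
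j\text{ pulls }a\iff\sigma_b=+1,\qquad i\text{ pulls }a\iff\sigma_b=-1 .
\end{equation}

\subsection{The solo rate}

Take $h=\lceil(T/V_j)^{2/3}\rceil$ and $\eps=1/(16\sqrt h)$. Then $4h\le T$ and $\eps/h\le V_j/T$. For $\phi\le\eps\le1/8$, the Kullback--Leibler divergence between the Bernoulli laws with means $1/2\pm\phi$ is at most $18\eps^2$.

Up to the end of block $b$, the runs under $\sigma$ and $\sigma^b$ thus have divergence at most $72h\eps^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By \eqref{eq:reveal}, the probabilities that a given plateau round of block $b$ is not orderly in the two runs sum to at least $1/2$.

Averaging over $\sigma$, at least $2hn/4\ge T/16$ rounds are not orderly in expectation. By \eqref{eq:disorder}, $\beta_j\ge\eps T/32\ge cV_j^{1/3}T^{2/3}$.

\subsection{The trade-off}

Take $\eps=32\beta_j/T\le1/8$ and $h=\lceil32\beta_j/V_j\rceil$. Then $4h\le T$ and $\eps/h\le V_j/T$. The first claim gives $\beta_j\ge cV_j$, so $h\le C\beta_j/V_j$.

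Couple the runs for all $\sigma$, using the same internal randomness and the same uniform variables to generate rewards. Let $X_b$ be the number of rounds of block $b$ in which $i$ is blocked, and let $Y_b$ be the number that are not orderly.

The runs under $\sigma$ and $\sigma^b$ agree before block $b$. Suppose $i$ is blocked in neither run during that block. Its means are the same in both runs, and it sees only its own feedback. So it pulls the same arms in both runs throughout the block. By \eqref{eq:reveal}, every plateau round then fails to be orderly in at least one of the runs. In all cases, therefore,
\[
X_b(\sigma)+X_b(\sigma^b)+\frac{Y_b(\sigma)+Y_b(\sigma^b)}{2h}\ge1 .
\]

Some arm is always available, and all means are at least $1/4$. So a blocked round costs $i$ at least $1/4$, and $\E\sum_bX_b\le4\beta_i$. By \eqref{eq:disorder}, $\E\sum_bY_b\le T/16$. Taking expectations and summing over blocks,
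\[
8\beta_i+\frac{T}{16h}\ge n\ge\frac{T}{8h}.
\]
Hence $\beta_i\ge T/(128h)\ge cV_jT/\beta_j$. \qed

\subsection{Proof of Corollary~\ref{cor:region}}

Necessity is Theorem~\ref{thm:lower}. For sufficiency without a board, we may assume $M\le T$, since the claim is otherwise trivial. Assign identifiers and run \texttt{MEET} with no surveys. Agent $j$ uses the fixed parameter $W=\beta_j/V_j\in[1,T]$.

The conditions $V_i^{1/3}T^{2/3}\le\beta_i\le T$ imply that $V_i$, $T\sqrt{V_i/\beta_i}$ and $TV_i/\beta_i$ are all at most $\beta_i$. So \eqref{eq:fixed} gives $E_i=\Ot(\beta_i)$ and $Q_i=\Ot(\beta_i)$. For $j\in U(i)\setminus\{i\}$ we have $j\to i$, and hence $Q_j=\Ot(TV_j/\beta_j)=\Ot(\beta_i)$. Now \eqref{eq:total} gives $B_i=\Ot(\beta_i)$.

With a board, use the adaptive learner with $M=1$, and play $m^*(u)$ in each play round. By stability, every agent holds an available arm of largest index. Then \eqref{eq:opt}, Lemma~\ref{lem:learn} and \eqref{eq:survey} give $B_i\le CLS_i$. \qed

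\section{Proof of Proposition~\ref{prop:limits}}

\paragraph{(a)}
Use the blocks of Appendix~\ref{app:lower} with $\eps=16\rho\le1/8$ and $h=\lceil\eps/\delta\rceil$. Then $4h\le T$ and $h\le2\eps/\delta$. Give Agent 1 the means $(1/2+\sigma_b\phi,\,1/2)$ and Agent 2 the means $(1,0)$.

If $\sigma_b=-1$, each pull of arm 1 by Agent 1 in block $b$ with $\phi>0$ gives Agent 2 a summand of $1$. Let $\bar n$ be the expected number of these pulls in a block, averaged over $b$ and over all $\sigma$ with $\sigma_b=-1$. Each such pull adds at most $18\eps^2$ to the divergence of the run under $\sigma$ from the run under $\sigma^b$. By the inequalities of Pinsker and Jensen, the average total variation distance between these runs is at most $3\eps\sqrt{\bar n}$.

There are at least $T/4$ plateau rounds, so
\[
\rho T\ge\eps\cdot\frac T4\cdot\frac{1-3\eps\sqrt{\bar n}}2 .
\]
This gives $\bar n\ge1/(36\eps^2)$. Averaged over $\sigma$, the expected number of unit losses is at least $n\bar n/2\ge c\delta T/\rho^3$.

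\paragraph{(b)}
Agent 1 is never blocked, so its behavior does not depend on the means of Agent 2. When its own means are $(1/2,1/2)$, it pulls some arm $a$ at least $T/2$ times in expectation. Raise its mean on the other arm by $T^{-3}$. This changes the law of its pulls by at most $T^{-2}$ in total variation. Give Agent 2 mean $1$ on $a$ and mean $0$ on the other arm. Then $a$ is the stable arm of Agent 2, and $R_2\ge T/2-1/T$.

\paragraph{(c)}
Let the three agents have means $(1/2,1/2,0)$, $(1,0,T^{-3})$ and $(0,1,0)$. In every round at least one of the following occurs: Agent 1 pulls arm 3; Agent 2 is not matched to arm 1; Agent 3 is not matched to arm 2. Let $x,y,z$ be the expected numbers of rounds of the three kinds, so that $x+y+z\ge T$.

Raising Agent 1's mean on arm 2 by $T^{-3}$ gives an instance with $R_1\ge x/2-1$ and $R_2\ge y-1$. Raising its mean on arm 1 instead gives an instance with $R_3\ge z-1$. One of these three bounds is at least $T/4-1\ge T/5$.

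\paragraph{(d)}
Let the means be $(1/2+4\rho,\,1/2)$ and $(1,0)$. Since $R_1\le\rho T$, Agent 1 pulls arm 2 at most $T/4$ times in expectation. So Agent 2 earns at most $T/4$.

Now replace Agent 1's first mean in round $t$ by $1/2+4\rho+5\rho\sigma_t$, with independent uniform signs $\sigma_t$. The drift is at most $10\rho$. Since the rewards are Bernoulli, the law of the run averaged over the signs is unchanged. So Agent 2 still earns at most $T/4$ on average. Its stable arm is now arm 1 whenever $\sigma_t=-1$, so its benchmark averages $T/2$. Hence $R_2\ge T/4$ for some sequence of signs. \qed

\end{document}
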